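# Optimal Riemannian quantization of Gaussians by regular polygons, with an application to covariance matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** An optimal quantizer summarizes a probability distribution by $n$ points. Above dimension one it is rarely known exactly. We determine it for the Riemannian Gaussian of the hyperbolic plane when the dispersion $\sigma$ is large. The optimal $n$-centers form a regular polygon, unique up to rotation, for every $n\ge2$ up to a sharp threshold $n_*\sim 3.89\ldots\sqrt\sigma\,e^{\sigma^2/4}$. Past this threshold the polygon is unstable under a zigzag deformation. The centers nevertheless stay close to one circle until $\log n$ reaches $(6-4\sqrt2)\sigma^2$, and this constant is also sharp. We then treat the Riemannian Gaussian on $2\times2$ covariance matrices. For large $n$ and $\sigma$ its optimal centers are equally spaced rotations of a single matrix, up to the much smaller sharp threshold $\log n\sim\sigma\sqrt{(\log\sigma)/2}$.

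## 1 Introduction

Manifolds of nonpositive curvature are common in statistics. Univariate normal laws form a hyperbolic plane for the Fisher metric, and covariance matrices form a symmetric space for the affine-invariant metric [12]. A basic probability model on such spaces is the Riemannian Gaussian [13], whose density is proportional to $\exp(-d(o,x)^2/2\sigma^2)$.

Le Brigant and Puechmorel [11] proposed to summarize manifold-valued data by optimal quantization, that is, by the $n$ points minimizing the mean squared distance from an observation to the nearest of them. They introduced a stochastic gradient algorithm, ran it on the Gaussian of the hyperbolic plane, and applied it to $2\times2$ covariance matrices estimated from air traffic. Such an algorithm looks for critical points. We ask what the optimal summary of their Gaussian example actually is, and whether curvature changes its shape.

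The general theory concerns the limit $n\to\infty$ for a fixed distribution. It provides Zador's formula [8], its Riemannian versions [10, 2], and asymptotically hexagonal patterns on surfaces [9]. Much less is known at finite $n$. For the Gaussian of the Euclidean plane, the case $n=2$ is classical [5], and symmetric candidates for small $n$ were computed by Tarpey [14]. The case $n=3$ was settled only recently, by Gou and Long [6], with a duality bound and a validated computation. They show that this bound does not settle $n=4$, and for $n=16$ it gives the optimal error to within two percent [7]. We know of no exact result with $n\geq 3$ for a Gaussian on a curved space.

Here we show that negative curvature makes the problem solvable for exponentially many values of $n$. When $\sigma$ is large, almost all the mass lies at distance about $\sigma^2$ from the mean, and it holds the centers on a regular polygon of radius about $\log n$. The exponentially small mass near the mean works against this arrangement. The two effects balance at an explicit value $n_*$: below it the polygon is the unique global minimizer, and above it the polygon is not even a local one. To our knowledge, these are the first optimal Gaussian quantizers identified with arbitrarily many centers in a fixed dimension greater than one.

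Our starting point is the duality bound of [6], a continuous form of the linear programming certificates used in clustering [1]. To reach the exact threshold we combine it with an estimate that uses the cyclic order of the centers. The limit problems involve averages of Busemann functions, like the conformal barycenter of Douady and Earle [4]. A related loss of stability, for aligned centers in a Euclidean rectangle, was studied in [3]. No proof below is computer-assisted.

Section 2 fixes the notation and recalls the duality bound. Section 3 states the two thresholds and proves what happens below them, and Section 4 shows that they are sharp. Section 5 deals with covariance matrices. Three lemmas are deferred to the Appendix.

## 2 Mathematical setup

### 2.1 Notions of hyperbolic geometry

Let $\mathbb H^2$ be the hyperbolic plane of curvature $-1$, with polar coordinates $(\rho,\theta)$ around a point $o$, and write $|x|=d(o,x)$. We denote by $D(\rho,s,\theta)$ the distance between $(\rho,\theta)$ and $(s,0)$, and set $Q=D^2$. The subscripts $s,\theta,u,t$ denote partial derivatives, and $y^+=\max(y,0)$. The law of cosines reads
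$$\cosh D=\cosh\rho\cosh s-\sinh\rho\sinh s\cos\theta=\cosh(\rho-s)+2\sinh\rho\sinh s\,\sin^2\tfrac\theta2. \tag{1}$$
The function $Q$ is smooth and even in $\theta$, and it is strictly increasing in $\theta\in[0,\pi]$ when $\rho,s>0$. The Hessian of the squared distance has eigenvalues $2$ and $2D\coth D$, so
$$|Q_s|\le2D,\qquad 2\le Q_{ss}\le2+2D. \tag{2}$$
For $y\ge0$ we have
$$\big|\{\theta\in[0,\pi]:D\le y\}\big|\le Ce^{(y-\rho-s)/2}\,\mathbf 1_{\{y\ge|\rho-s|\}}. \tag{3}$$
This follows from (1) if $\rho,s\ge1$. Otherwise it is trivial, since $y\ge|\rho-s|$ then implies $y\ge\rho+s-2$. Integrating in $y$ gives
$$\int_0^\pi(y^2-Q)^+d\theta\le Cy\,e^{(y-\rho-s)/2}\,\mathbf 1_{\{y\ge|\rho-s|\}}. \tag{4}$$

We also need the Busemann function
$$b(s,\theta)=\log(\cosh s-\sinh s\cos\theta)=\log\big(e^{-s}\cos^2\tfrac\theta2+e^{s}\sin^2\tfrac\theta2\big).$$
In terms of $b$, formula (1) becomes
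$$2\cosh D=e^{\rho+b(s,\theta)}+e^{-\rho+b(-s,\theta)}. \tag{5}$$
Hence $D-\rho\to b(s,\theta)$ as $\rho\to\infty$, with all derivatives and uniformly for bounded $s$. Symmetrically, $D-s\to b(\rho,\theta)$ as $s\to\infty$.

### 2.2 The Riemannian Gaussian distribution

The Gaussian of mean $o$ and dispersion $\sigma$ is $\mu_\sigma=f(\rho)\,d\rho\,d\theta/2\pi$, where
$$f(\rho)=z^{-1}e^{-\rho^2/2\sigma^2}\sinh\rho,\qquad z=\sqrt{\pi/2}\;\sigma e^{\sigma^2/2}\operatorname{erf}(\sigma/\sqrt2).$$
Let $\varphi_\sigma$ be the density of the real normal law with mean $\sigma^2$ and variance $\sigma^2$. Completing the square gives, uniformly in $\rho$ as $\sigma\to\infty$,
$$f(\rho)=(1+o(1))(1-e^{-2\rho})\,\varphi_\sigma(\rho). \tag{6}$$
The radius is therefore concentrated on $J=[\sigma^2-\sigma^{3/2},\sigma^2+\sigma^{3/2}]$. The integral against $f$ over $J^c$ of any fixed polynomial in $\rho$ and $\sigma$ is $O(e^{-c\sigma})$.

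### 2.3 Optimal quantization and regular polygons

The distortion of an $n$-tuple $a=(a_1,\dots,a_n)$ is
$$F_n(a)=\int\min_id(x,a_i)^2\,\mu_\sigma(dx).$$
Its minimizers are the *optimal $n$-centers*, which we consider up to permutation. They exist by Fatou's lemma, since points escaping to infinity along a minimizing sequence can be discarded.

Let $n\ge2$ and $\alpha=\pi/n$. The Voronoi cells of a regular $n$-gon of radius $s$ centered at $o$ are sectors, so its distortion is
$$P(s)=\frac1\alpha\int_0^\infty\!\!\int_0^\alpha Q(\rho,s,\theta)\,d\theta\,f(\rho)\,d\rho.$$
We have $P''\ge2$ and $P'(0)<0$. Thus $P$ has a unique minimizer $r=r(n,\sigma)>0$, and we call $\Pi_n$ the polygon of radius $r$. The radius is characterized by
$$\int p_\rho\,f\,d\rho=0,\qquad\text{where}\quad p_\rho=\frac1\pi\int_0^\alpha Q_s(\rho,r,\theta)\,d\theta. \tag{7}$$

We compare other configurations with $\Pi_n$ one circle at a time. Set $\psi(\rho)=Q(\rho,r,\alpha)$ and
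$$g_\rho(s)=\frac1\pi\int_0^\pi\big(\psi(\rho)-Q(\rho,s,\theta)\big)^+d\theta,\qquad G(s)=\int g_\rho(s)f\,d\rho.$$
Then $g_\rho'(r)=-p_\rho$. By (7), the Taylor remainder $R_\rho(\delta)=g_\rho(r+\delta)-g_\rho(r)+p_\rho\delta$ satisfies
$$G(r+\delta)-G(r)=\int R_\rho(\delta)f\,d\rho.$$

For a tuple $a$, write $a_i=(s_i,\theta_i)$ and $\delta_i=s_i-r$. On the circle $|x|=\rho$, put $y_i=\psi(\rho)-d(x,a_i)^2$. Let $A_\rho(a)$ be the average over this circle of $\min_id(x,a_i)^2$, and let $S_\rho(a)\ge0$ be the average of $\sum_iy_i^+-\max_iy_i$. Finally, set
$$\Delta_\rho(a)=A_\rho(a)-A_\rho(\Pi_n)-p_\rho\sum_i\delta_i.$$
The following is the bound of [6, Lemma 1], with its slack kept.

**Proposition 1.** *For every $n$-tuple $a$ we have $\Delta_\rho(a)=S_\rho(a)-\sum_iR_\rho(\delta_i)$ and*
$$F_n(a)-F_n(\Pi_n)=\int\Delta_\rho(a)f\,d\rho=\int S_\rho(a)f\,d\rho+\sum_i\big(G(r)-G(s_i)\big). \tag{8}$$
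*If $F_n(a)\le F_n(\Pi_n)$ and all $\delta_i$ vanish, then $a$ is a rotation of $\Pi_n$.*

*Proof.* By definition, $A_\rho(a)=\psi(\rho)-\sum_ig_\rho(s_i)+S_\rho(a)$. When $s_i=r$, the function $y_i$ is positive exactly on the sector $|\theta-\theta_i|<\alpha$. Hence $S_\rho(\Pi_n)=0$, and the identities follow from (7). In the last assertion, (8) forces $S_\rho(a)=0$ for almost every $\rho$. The $n$ open sectors are then disjoint, so the $\theta_i$ are equally spaced. ∎

## 3 Regular polygons as optimal centers

### 3.1 The two thresholds

Let $v=2.3311\ldots$ be the solution of $\tan(v/2)=v$ in $(0,\pi)$, and set
$$n_*(\sigma)=\pi\sqrt{\tfrac32(1-v^{-2})\,z}\;\sim\;3.89\ldots\sqrt\sigma\,e^{\sigma^2/4},\qquad \xi_*=6-4\sqrt2=0.343\ldots$$

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\sigma_0$ such that the following holds for all $\sigma\ge\sigma_0$.*

*(i) If $2\le n\le(1-\varepsilon)n_*$, the optimal $n$-centers of $\mu_\sigma$ are exactly the rotations of $\Pi_n$.*

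*(ii) If $n\ge(1+\varepsilon)n_*$, then $\Pi_n$ is not a local minimizer of $F_n$.*

**Theorem 2.** *Let $\sigma\to\infty$ and $n\to\infty$, and let $a_1,\dots,a_n$ be optimal $n$-centers of $\mu_\sigma$, labelled in cyclic order.*

*(i) If $\limsup\sigma^{-2}\log n<\xi_*$, then uniformly in $i$,*
$$|a_i|=\log\frac{2vn}\pi+o(1),\qquad\theta_{i+1}-\theta_i=(1+o(1))\frac{2\pi}n.$$

*(ii) If $\sigma^{-2}\log n\to\xi\in(\xi_*,1)$, then*
$$\limsup\frac{\min_i|a_i|}{\sigma^2}\le2\big(1-\sqrt{2\xi}\big)^+<\xi\le\liminf\frac{\max_i|a_i|}{\sigma^2}.$$

**Remark 1.** The density of $\mu_\sigma$ with respect to volume is largest at $o$. Yet below the second threshold the optimal centers leave empty a ball of radius about $\log n$ around $o$.

**Remark 2.** In curvature $-k^2$, rescaling replaces $\sigma$ by $k\sigma$. The theorems thus also describe a fixed dispersion in strong negative curvature.

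It suffices to prove each assertion along a subsequence of an arbitrary sequence of pairs $(\sigma,n)$ with $\sigma\to\infty$. We therefore assume that *either $n$ is constant or $n\to\infty$*. Limits refer to this sequence, and the positive constants $c,C$ are uniform along it. In the rest of this section, $\log n\le2\sigma^2/5$.

### 3.2 The circles that carry the mass

Set $L=\sigma^2-\log n$ and
$$B_n(u,t)=b(\log n+u,\alpha t)+\log n,\qquad B_\infty(u,t)=\log\big(e^{-u}+\tfrac{\pi^2}4e^ut^2\big).$$
Note that $B_n\to B_\infty$ locally uniformly with all derivatives. Let $B=B_n$ if $n$ is constant, and $B=B_\infty$ otherwise.

The function $u\mapsto\int_0^1B_u(u,t)\,dt$ increases strictly from $-1$ to $1$, and we call $u_0$ its zero. For constant $n$ we have $\log n+u_0>0$, because $\int_0^\alpha b_s(0,\theta)d\theta<0$. So $B_t(u_0,1)>0$ in both cases. Define
$$\Gamma(u)=\int_0^{n}\big(B(u_0,1)-B(u,t)\big)^+dt,$$
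with upper limit $\infty$ if $n\to\infty$. Then $\Gamma'(u_0)=0$. Lemmas 2 and 3 of the Appendix show that $\gamma:=-\Gamma''(u_0)$ is positive.

**Proposition 2.** *We have $r=\log n+u_0+o(1)$. Moreover, uniformly in $\rho\in J$,*
$$\frac{Q(\rho,\log n+u,\alpha t)-(\rho-\log n)^2}{2L}\to B(u,t),\qquad\frac n{2L}\,g_\rho(\log n+u)\to\Gamma(u). \tag{9}$$
*Both limits are locally uniform. The first holds with all derivatives, and the second holds in $C^2$ near $u_0$.*

*Proof.* Let $T=D-\rho+\log n$ and $\eta=ne^{-\rho}\to0$. Multiplying (5) by $\eta$ gives
$$e^T+\eta^2e^{-T}=e^{B_n(u,t)}+\eta^2\big(e^u\cos^2\tfrac{\alpha t}2+n^{-2}e^{-u}\sin^2\tfrac{\alpha t}2\big).$$
Since $D\ge0$, the number $e^T$ is the larger root of this quadratic equation. So $T\to B$ with all derivatives. The first limit follows, because its numerator is $2(\rho-\log n)T+T^2$.

By (2), the circles outside $J$ contribute $o(L)$ to $P'(\log n+u)$. Hence $P'(\log n+u)/2L\to\int_0^1B_u\,dt$, which locates $r$.

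For the second limit, substitute $\theta=\alpha t$ in $g_\rho$. By monotonicity in $t$, the integrand is supported in a bounded interval when $u$ is bounded. For $u$ near $u_0$, the endpoint of its support converges smoothly, by the implicit function theorem and $B_t(u_0,1)>0$. ∎

In particular, if $\delta\to0$, then uniformly in $\rho\in J$,
$$R_\rho(\delta)=-(\gamma+o(1))\frac Ln\,\delta^2. \tag{10}$$
Since $r=\log n+O(1)$, formula (1) also gives a constant $C_0$ such that
$$D(\rho,r,\theta)\le|\rho-r|+C_0\qquad(\rho\ge0,\ |\theta|\le2\alpha). \tag{11}$$

The other circles are controlled by Lemma 1 of the Appendix. With $q=e^\rho\sinh\rho$, it states that for all $\rho>0$ and $|\delta|\le M$,
$$R_\rho(\delta)\le C_M(\rho+r)\Big[\alpha\delta^2+\min\Big(\frac{\delta^2}{\alpha q},\frac{|\delta|^{3/2}}{\sqrt q}\Big)\Big]. \tag{12}$$
We will integrate this using
$$f/q=z^{-1}e^{-\rho-\rho^2/2\sigma^2},\qquad f/\sqrt q\le z^{-1}e^{-\rho^2/2\sigma^2}. \tag{13}$$

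### 3.3 A fixed number of centers

*Proof of Theorem 1(i) for constant $n$.* Suppose that $F_n(a)\le F_n(\Pi_n)$, and put
$$\ell_i(x)=\frac{|x|^2-d(x,a_i)^2}{2\sigma^2}.$$
Then $\int\max_i\ell_i\,d\mu_\sigma$ is at least its value for $\Pi_n$. Since $\mathbb H^2$ is homogeneous, $\int e^{\ell_i}d\mu_\sigma=1$. Along a subsequence, each $a_i$ either converges or tends to infinity.

If $a_i$ converges, then $\ell_i+b(s_i,\theta-\theta_i)\to0$ uniformly for $\rho\in J$, and $|\ell_i|\le C(1+\rho)/\sigma^2$ everywhere.

If $a_i$ tends to infinity, fix $K>0$. For $\rho\in J$, the inequality $\ell_i\ge-K$ implies $d(x,a_i)\le\rho+2K$. By (3), $\mu_\sigma(\ell_i\ge-K)\to0$. The Cauchy–Schwarz inequality and $\int e^{\ell_i}d\mu_\sigma=1$ then give $\int(\ell_i+K)^+d\mu_\sigma\to0$.

By Lemma 3, the value for $\Pi_n$ has a positive limit, so at least one $a_i$ converges. The escaping points then make no contribution in the limit. The limits of the other points must therefore minimize $\int\min_ib(s_i,\theta-\theta_i)\,d\theta$ among sets of at most $n$ points. By Lemma 3 again, no point escapes and all $\delta_i\to0$.

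Now (10), (12) and (13) give $G(s_i)-G(r)\le-c\sigma^2\delta_i^2$. By (8) all $\delta_i$ vanish, and Proposition 1 concludes. ∎

### 3.4 Localization of many centers

From now on $n\to\infty$. By Lemma 2, $u_0=\log(2v/\pi)$ is the unique maximizer of $\Gamma$, and $\gamma=(1-v^{-2})/2$.

**Proposition 3.** *Suppose that $\log n\le\xi\sigma^2$ for a fixed $\xi<\xi_*$. Then for all $s=r+\delta\ge0$,*
$$G(s)-G(r)\le\frac{\sigma^2}n\Big[-c\min(\delta^2,1)+C\Big(\frac{\sigma n}z\Big)^4\Big].$$

*Proof.* We first treat large $|\delta|$. By (11) and (4),
$$g_\rho(s)\le C(1+\rho)e^{-r-\delta/2}\,\mathbf 1_{\{\delta\ge-C_0\}}\quad(\rho\ge r),\qquad g_\rho(s)\le C\sigma^4\min(1,e^{r/2-\rho})\quad(\rho<r).$$
With $\kappa=1-r/2\sigma^2\in[0,1]$, formula (6) gives
$$\int\min(1,e^{r/2-\rho})f\,d\rho\le\int e^{\kappa(r/2-\rho)}f\,d\rho\le Ce^{-\kappa^2\sigma^2/2}.$$
The number $\xi_*$ is the smaller root of $\frac12(1-x/2)^2=x$. Since $\xi<\xi_*$, the circles $\rho<r$ contribute $o(1/n)$ to $G(s)$. On the other hand, $G(r)\ge c\sigma^2/n$ by (9). So there is a constant $M$ such that $G(s)\le G(r)/2$ whenever $|\delta|\ge M$.

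Now let $|\delta|\le M$. As $u_0$ is the unique maximizer of $\Gamma$ and is nondegenerate, (9) gives $R_\rho(\delta)\le-c\sigma^2\delta^2/n$ on $J$. By (12) and (13),
$$\int_{J^c}R_\rho(\delta)f\,d\rho\le\frac{\sigma^2}n\Big[o(1)\,\delta^2+C\frac{\sigma n}z|\delta|^{3/2}\Big].$$
Young's inequality with exponents $4$ and $4/3$ finishes the proof. ∎

*Proof of Theorem 2(i).* We only use $F_n(a)\le F_n(\Pi_n)$. By (8) and Proposition 3,
$$c\sum_i\min(\delta_i^2,1)+\frac n{\sigma^2}\int S_\rho(a)f\,d\rho\le Cn^5e^{-2\sigma^2}.$$
The right side tends to $0$ because $\xi_*<2/5$. Thus $\max_i|\delta_i|\to0$, and $\int S_\rho(a)f\,d\rho=o(\sigma^2/n)$.

Fix $\eta\in(0,1)$. By (9) and monotonicity in the angle, there is $c_\eta>0$ such that, for $\rho\in J$ and every $i$,

- $y_i\ge c_\eta\sigma^2$ at angular distance at most $(1-\eta/2)\alpha$ from $\theta_i$;
- $y_i\le-c_\eta\sigma^2$ at angular distance at least $(1+\eta/2)\alpha$ from $\theta_i$.

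Suppose that a gap $\theta_{i+1}-\theta_i$ differs from $2\alpha$ by at least $2\eta\alpha$, and consider the arc of length $\eta\alpha$ centered at its midpoint. If the gap is short, two of the $y_j$ are at least $c_\eta\sigma^2$ on this arc. If it is long, all of them are at most $-c_\eta\sigma^2$ there. In both cases $S_\rho(a)\ge c_\eta\eta\sigma^2/2n$ on $J$, a contradiction. ∎

### 3.5 The circles close to the mean

Fix $K>1$. Recall that $D-s\to b(\rho,\theta)$ as $s\to\infty$, and note that $b_{\theta\theta}(\rho,0)=q$. If $s-r\to0$ and $\theta\to0$, it follows that uniformly in $\rho\in[1/K,K]$,
$$Q_s=(2+o(1))\,r,\qquad Q_\theta=(2+o(1))\,rq\,\theta. \tag{14}$$
On these circles, a radial displacement of order $\alpha^2$ can make a whole Voronoi cell disappear. A Taylor expansion at $\Pi_n$ is therefore not enough, and we need the following one-sided bound.

**Proposition 4.** *Suppose that $\max_i|\delta_i|\to0$ and that the half-gaps $h_i=(\theta_{i+1}-\theta_i)/2$ satisfy $\max_i|h_i/\alpha-1|\to0$. Then uniformly in $\rho\in[1/K,K]$,*
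$$\Delta_\rho(a)\ge-(1+o(1))\frac r{\pi\alpha q}\sum_i\delta_i^2.$$

*Proof.* Indices are cyclic. Let $m_i=\theta_i+h_i$, and first assign the arc $[m_{i-1},m_i]$ to $a_i$. The average cost of this assignment is
$$A'=\psi+\frac1{2\pi}\sum_i\big[E(h_i,s_i)+E(h_i,s_{i+1})\big],\qquad E(h,s)=\int_0^h\big(Q(\rho,s,\theta)-\psi\big)d\theta.$$
By convexity in $s$,
$$E(h,r+\delta)\ge E(\alpha,r)+\pi p_\rho\delta+\int_\alpha^h\big(Q(\rho,r,\theta)-\psi+\delta Q_s(\rho,r,\theta)\big)d\theta.$$
By (14), the two integrals of this form attached to the $i$-th gap add up to at least
$$(2-o(1))rq\alpha(h_i-\alpha)^2-(2+o(1))r|\delta_i+\delta_{i+1}||h_i-\alpha|\ \ge\ -(1+o(1))\frac{r(\delta_i+\delta_{i+1})^2}{2q\alpha}.$$
Since $A_\rho(\Pi_n)=\psi+nE(\alpha,r)/\pi$, we obtain
$$A'-A_\rho(\Pi_n)-p_\rho\sum_i\delta_i\ge-(1+o(1))\frac r{4\pi q\alpha}\sum_i(\delta_i+\delta_{i+1})^2. \tag{15}$$

Next we bound the gain from using the nearest center instead. Write $Q^i(\theta)=Q(\rho,s_i,\theta-\theta_i)$. The function $b(\rho,\cdot)$ has a strict minimum at $0$, so a nearest center to $(\rho,\theta)$ lies within an angle $\eta=o(1)$ of $\theta$. Telescoping over the consecutive centers between the assigned one and the nearest one gives
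$$A'-A_\rho(a)\le\frac1{2\pi}\sum_i\int_0^\eta\Big[(Q^i-Q^{i+1})^+(m_i-t)+(Q^{i+1}-Q^i)^+(m_i+t)\Big]dt.$$
For $|t|\le\eta$, formula (14) and the evenness of $Q$ in $\theta$ give
$$(Q^i-Q^{i+1})(m_i+t)=Q(\rho,s_i,h_i+t)-Q(\rho,s_{i+1},h_i-t)=(2+o(1))r(\delta_i-\delta_{i+1})+(4+o(1))rq\alpha t.$$
Only one of the two positive parts contributes, according to the sign of $\delta_i-\delta_{i+1}$. Its integral is at most $(1+o(1))r(\delta_i-\delta_{i+1})^2/(2q\alpha)$. Hence
$$A'-A_\rho(a)\le(1+o(1))\frac r{4\pi q\alpha}\sum_i(\delta_i-\delta_{i+1})^2. \tag{16}$$
The sums in (15) and (16) add up to $4\sum_i\delta_i^2$, which proves the claim. ∎

*Proof of Theorem 1(i) for $n\to\infty$.* Let $F_n(a)\le F_n(\Pi_n)$. Since $1/4<\xi_*$, Section 3.4 shows that Proposition 4 applies. We use it on $[1/K,K]$. Elsewhere we use $\Delta_\rho\ge-\sum_iR_\rho(\delta_i)$, with (10) on $J$ and with (12) on the remaining circles. By (13), the latter contribute at most $[o(L/n)+Cr/(K\alpha z)]\delta_i^2$ to $\int R_\rho(\delta_i)f\,d\rho$, where $C$ does not depend on $K$. Therefore
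$$F_n(a)-F_n(\Pi_n)\ge\Big[(1-o(1))\frac{\gamma L}n-\Big(1+\frac CK+o(1)\Big)\frac r{\pi\alpha z}\Big]\sum_i\delta_i^2.$$
As $n_*^2=3\pi^2\gamma z$, the ratio of the two competing terms is
$$\frac{r/(\pi\alpha z)}{\gamma L/n}=\frac{3r}L\Big(\frac n{n_*}\Big)^2. \tag{17}$$
For $n\le(1-\varepsilon)n_*$ we have $\log n\le(\frac14+o(1))\sigma^2$, so $3r/L\le1+o(1)$. The bracket is thus positive if $K$ is large enough. All $\delta_i$ vanish, and Proposition 1 concludes. ∎

## 4 Beyond the thresholds

### 4.1 The zigzag instability

**Proposition 5.** *For any $\sigma>0$ and $n\ge2$, the polygon $\Pi_n$ is not a local minimizer if*
$$\Big(1-\frac1n\Big)\int\frac{Q_s^2}{Q_\theta}(\rho,r,\alpha)\,f\,d\rho>\int\!\!\int_0^\alpha Q_{ss}(\rho,r,\theta)\,d\theta\,f\,d\rho. \tag{18}$$

**Remark 3.** The same criterion holds for the standard Gaussian of the Euclidean plane. There $r=\sqrt{\pi/2}\,\sin\alpha/\alpha$ and $\mathbb E\rho=\mathbb E\rho^{-1}=\sqrt{\pi/2}$. The left integral is at least $(\pi-2)/\alpha$ and the right side is $2\alpha$. So in the flat case the polygon is unstable for every $n\ge5$.

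*Proof.* Choose a compact interval $I\subset(0,\infty)$ such that (18) still holds with the left integral restricted to $I$. Move the vertices radially by $\delta_i=(-1)^i\delta$, for $1\le i\le n$. If the sectors are kept as cells, then by (7) the cost increases by $n\delta^2/2\pi$ times the right side of (18), up to $o(\delta^2)$.

On each circle $\rho\in I$, now shift the boundary between cells $i$ and $i+1$ by the angle $t=(\delta_{i+1}-\delta_i)Q_s/2Q_\theta$. This changes the angular integral of the cost by
$$Q_s(\delta_i-\delta_{i+1})t+Q_\theta t^2+O(|\delta|^3)=-\frac{Q_s^2}{4Q_\theta}(\delta_{i+1}-\delta_i)^2+O(|\delta|^3).$$
At least $n-1$ of the squares $(\delta_{i+1}-\delta_i)^2$ equal $4\delta^2$. By (18) the total change is negative for small $\delta\neq0$, and passing to Voronoi cells can only lower the cost. ∎

*Proof of Theorem 1(ii).* Suppose first that $\log n\le2\sigma^2/5$. For $\rho\in J$, Proposition 2 gives
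$$\frac{Q_s^2}{Q_\theta}-\int_0^\alpha Q_{ss}\,d\theta=\pi g_\rho''(r)=-(2\pi\gamma+o(1))\frac Ln,$$
and both terms on the left are $O(L/n)$ by (2). The circles outside $J$ contribute $o(L/n)$ to the right side of (18). On $[1/K,K]$, formula (14) gives $Q_s^2/Q_\theta=(2+o(1))r/(q\alpha)$. By (13), the left side of (18) minus its right side is therefore at least
$$2\pi\Big[\big(e^{-1/K}-e^{-K}-o(1)\big)\frac r{\pi\alpha z}-(1+o(1))\frac{\gamma L}n\Big].$$
Now $3r/L\ge1-o(1)$ and $n\ge(1+\varepsilon)n_*$. By (17), this is positive for large $K$.

Suppose next that $\log n>2\sigma^2/5$. Then $P'(1)=-(2+o(1))\sigma^2<0$, so $r>1$. For $\rho\in[\frac14,\frac12]$, differentiating (1) gives $Q_s\ge cr$ and $Q_\theta\le Cr\alpha$ at $(\rho,r,\alpha)$. The left side of (18) is thus at least $cr/(\alpha z)$. By (2), the right side is at most $C\alpha\sigma^2r$. Since $\alpha^2\sigma^2z\to0$, inequality (18) holds. ∎

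### 4.2 The centers leave the circle

*Proof of Theorem 2(ii).* Some Voronoi cell $V_j$ satisfies $\int_{V_j}|x|^2d\mu_\sigma\le2\sigma^4/n$. Moving $a_j$ to $o$ loses at most this amount on $V_j$, and it gains wherever $o$ is closer than all the old centers. By optimality,
$$\int\Big(\min_id(x,a_i)^2-|x|^2\Big)^+\mu_\sigma(dx)\le\frac{2\sigma^4}n.$$
Let $y=\min_i|a_i|$. The integrand is at least $1$ where $|x|\le y/2-1$. By (6), for fixed $\zeta\in(0,1)$,
$$\mu_\sigma(|x|\le\zeta\sigma^2)=\exp\big(-(\tfrac12(1-\zeta)^2+o(1))\sigma^2\big).$$
Hence $\limsup y/\sigma^2\le2(1-\sqrt{2\xi})^+$. This bound is nonincreasing in $\xi$ and equals $\xi$ at $\xi=\xi_*$, so it is less than $\xi$ when $\xi>\xi_*$.

For the last inequality, note that (11) holds for every $n$ if $r$ is replaced by $\log n$. The polygon of radius $\log n$ thus has distortion at most $((1-\xi)^2+o(1))\sigma^4$. A tuple contained in the ball $|x|\le\xi'\sigma^2$, with $\xi'<\xi$, has distortion at least $((1-\xi')^2-o(1))\sigma^4$ and cannot be optimal. ∎

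## 5 Application to covariance matrices

### 5.1 The geometry of SPD matrices

Let $\mathcal P_2$ be the space of $2\times2$ symmetric positive definite (SPD) matrices, with the metric $\operatorname{tr}((\Sigma^{-1}d\Sigma)^2)$ used in [11, 12]. Write the eigenvalues of $\Sigma$ as $e^{t\pm\rho}$, and let $\theta/2$ be the angle of its leading eigenvector. The metric becomes $2(dt^2+d\rho^2+\sinh^2\!\rho\,d\theta^2)$. Up to this factor $2$, the space $\mathcal P_2$ is the product $\mathbb R\times\mathbb H^2$.

Let $\nu_\sigma$ be the Gaussian with density proportional to $\exp(-d(\mathrm{Id},\Sigma)^2/4\sigma^2)$. It is the law of $(\sigma Z,X)$, where $Z$ is standard normal and $X\sim\mu_\sigma$ is independent of $Z$. We place $\Pi_n$ in the slice $t=0$. It then consists of the conjugates of $\operatorname{diag}(e^r,e^{-r})$ by the rotations of angle $k\pi/n$, for $0\le k<n$.

### 5.2 Optimal summaries

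**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $N$ such that the following holds for all $\sigma,n\ge N$.*

*(i) If $\log n\le(1-\varepsilon)\sigma\sqrt{(\log\sigma)/2}$, the optimal $n$-centers of $\nu_\sigma$ are exactly the rotations of $\Pi_n$.*

*(ii) If $\log n\ge(1+\varepsilon)\sigma\sqrt{(\log\sigma)/2}$, then $\Pi_n$ is not optimal.*

**Remark 4.** In case (i) all centers have determinant $1$, although $\log\det\Sigma$ has variance $4\sigma^2$. No two of them are comparable for the Loewner order. In [11], the three centers computed from traffic data were generically Loewner-ordered and could be read as levels of complexity. For a widely dispersed Gaussian, the optimal summary records orientation only.

*Proof of (i).* Let $\sigma,n\to\infty$ in the stated range. Then
$$r=o(\sigma^2),\qquad e^{r^2/\sigma^2}/\sqrt r\to0, \tag{19}$$
as one sees by treating $r\le\sigma$ and $r>\sigma$ separately. Call a term *negligible* if it is $O(e^{-c\sigma^2})$. Such a term is smaller than any fixed power of $1/(n\sigma)$.

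Put $\Lambda=\Lambda_\tau=\tau Z-\tau^2/2$. Then $\mathbb Ee^\Lambda=1$ and $(\sigma Z-\sigma\tau)^2=\sigma^2Z^2-2\sigma^2\Lambda$. For a center with flat coordinate $\sigma\tau$ and hyperbolic radius $s=r+\delta$, define
$$g_\rho(s,\lambda)=\frac1\pi\int_0^\pi\big(\psi+2\sigma^2\lambda-Q(\rho,s,\theta)\big)^+d\theta,\qquad G(s,\tau)=\mathbb E\int g_\rho(s,\Lambda)f\,d\rho.$$
The proof of Proposition 1 applies at fixed $Z$. It therefore suffices to show that $G(s,\tau)<G(r,0)$ whenever $(s,\tau)\ne(r,0)$. We let $(s,\tau)$ vary along the sequence and pass to subsequences.

We first record a limit and a bound. Since $B_\infty(u,t)-\lambda=B_\infty(u+\lambda,te^{-\lambda})$, the proof of Proposition 2 gives, uniformly in $\rho\in J$,
$$\frac n{2\sigma^2}\,g_\rho(\log n+u,\lambda)\to e^\lambda\,\Gamma(u+\lambda). \tag{20}$$
The convergence is locally uniform, and it holds in $C^2$ near $(u_0,0)$.

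Let $J'=[0.9\sigma^2,1.1\sigma^2]$. The circles outside $J'$ make a negligible contribution to $G$, because $g_\rho\le\psi+2\sigma^2\lambda^+$ and $\mathbb E\Lambda^+\le1$. For $\rho\in J'$ and $s\le\sigma^2/5$, set
$$\lambda_0=\frac{(\rho-s)^2-\psi}{2\sigma^2}=-\frac{\delta(2\rho-r-s)}{2\sigma^2}+O(1),$$
where we used (11). For $\lambda\ge\lambda_0$ we have $\sqrt{\psi+2\sigma^2\lambda}\le\rho-s+\frac{10}7(\lambda-\lambda_0)$. Hence (4) and (6) give
$$g_\rho(s,\lambda)\le C\sigma^2e^{-s+\frac34(\lambda-\lambda_0)}\mathbf 1_{\{\lambda\ge\lambda_0\}},\qquad\int_{J'}e^{-s-\lambda_0}f\,d\rho\le\frac Cn\,e^{-r\delta/\sigma^2}. \tag{21}$$
In particular, $nG(r,0)/2\sigma^2\to\Gamma(u_0)$, which equals $1$ by Lemma 2.

*Case 1: $(\delta,\tau)\to0$.* Let $R_\rho(\delta,\lambda)=g_\rho(r+\delta,\lambda)-g_\rho(r,0)+p_\rho\delta-2\sigma^2\lambda/n$. Then
$$G(s,\tau)-G(r,0)=-\frac{\sigma^2\tau^2}n+\mathbb E\int R_\rho(\delta,\Lambda)f\,d\rho.$$
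By (20), for $\rho\in J$ and $|\lambda|\le\sqrt{|\tau|}$,
$$R_\rho(\delta,\lambda)=\frac{\sigma^2}n\big[\lambda^2-\gamma(\delta+\lambda)^2+o(\delta^2+\lambda^2)\big].$$
For the other values of $(\rho,\lambda)$ we use inequality (22) of the Appendix, which holds with $k=2\sigma^2\lambda-\delta Q_s$.

If $\rho\in J'$, the condition $|y|\le|k|$ in (22) implies $|D(\rho,r,\theta)-D(\rho,r,\alpha)|\le4|\lambda|+2|\delta|$. As $1/q\le\alpha^2$ there, (23) yields
$$R_\rho(\delta,\lambda)\le C\frac{\sigma^2}n(\delta^2+\lambda^2)e^{4|\lambda|}.$$
For every $\rho>0$, formula (1) and $D/\sinh D\ge1/\cosh D$ give $Q_\theta\ge\tanh\rho\tanh r\sin\theta$. Thus $|y|\ge c\alpha|\theta-\alpha|\tanh\rho$, and
$$R_\rho(\delta,\lambda)\le Cn(\sigma^2+\rho)^2(\delta^2+\lambda^2)\coth\rho.$$
Use the first bound on $J'$ and the second outside $J'$. Together they show that the region where $\rho\notin J$ or $|\Lambda|>\sqrt{|\tau|}$ contributes at most $o(\sigma^2/n)(\delta^2+\tau^2)$. Taking expectations, we get
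$$G(s,\tau)-G(r,0)\le-(\gamma-o(1))\frac{\sigma^2}n(\delta^2+\tau^2)<0.$$

*Case 2: $(\delta,\tau)$ has a finite limit $(\bar\delta,\bar\tau)\ne0$.* By (20), (21) and dominated convergence,
$$\frac n{2\sigma^2}G(s,\tau)\to\mathbb E\big[e^{\Lambda_{\bar\tau}}\Gamma(u_0+\bar\delta+\Lambda_{\bar\tau})\big].$$
This is less than $\Gamma(u_0)$, since $u_0$ is the unique maximizer of $\Gamma$.

*Case 3: $|\delta|+|\tau|\to\infty$.* We show that $nG(s,\tau)/\sigma^2\to0$.

Suppose that $s>\sigma^2/5$, and let $\rho\in J'$. For $\lambda\le\sigma^2/20$ we have $\psi+2\sigma^2\lambda\le(\rho+\sigma^2/10)^2$, so $g_\rho(s,\lambda)$ is negligible by (4). The event $\Lambda>\sigma^2/20$ also contributes negligibly, since $\mathbb Ee^\Lambda=1$.

Suppose now that $s\le\sigma^2/5$. Under the probability with density $e^\Lambda$, the variable $\Lambda$ has the law of $\Lambda'=\tau Z+\tau^2/2$. So (21) gives
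$$\frac n{\sigma^2}G(s,\tau)\le Ce^{-r\delta/\sigma^2}H+o(1),\qquad H=\sup_{\rho\in J'}\mathbb E\big[e^{-(\Lambda'-\lambda_0)/4}\mathbf 1_{\{\Lambda'\ge\lambda_0\}}\big].$$

If $|\delta|\ge\tau^2$, then $|\delta|\to\infty$. We have $|\lambda_0|\ge\frac34|\delta|-C$ and $\mathbb P(|\Lambda'|\ge\frac58|\delta|)\le2e^{-|\delta|/128}$. Hence $H\le Ce^{-|\delta|/128}$, which suffices because $r=o(\sigma^2)$.

If $|\delta|<\tau^2$, then $w=\min(\tau^2,r)$ tends to infinity, and $-\delta\le w$. Bounding the density of $\Lambda'$ gives $H\le C/|\tau|$, so
$$e^{-r\delta/\sigma^2}H\le Ce^{rw/\sigma^2}/\sqrt w.$$
The function $w\mapsto e^{rw/\sigma^2}/\sqrt w$ is log-convex. For fixed $W$, its maximum on $[W,r]$ is attained at an endpoint, and by (19) it is $W^{-1/2}+o(1)$. Letting $W\to\infty$ completes the proof. ∎

*Proof of (ii).* If $\log n>2\sigma^2/5$, Theorem 1(ii) improves $\Pi_n$ within the slice $t=0$. Otherwise $r=\log n+O(1)$. By (11), deleting one vertex raises the distortion in $\mathbb R\times\mathbb H^2$ by at most $C\sigma^2/n$.

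Insert in its place the scalar matrix $e^{\sigma\tau}\mathrm{Id}$. Every vertex is at hyperbolic distance at least $|\rho-r|$ from $X$, where $\rho=|X|$. The gain is therefore at least
$$2\sigma^2\,\mathbb E\Big(\frac{r^2-2r\rho}{2\sigma^2}+\Lambda_\tau\Big)^+.$$
Let $y=r-r^2/\sigma^2\in[r/2,\sigma^2/4]$, and choose $\tau^2=2y-r^2/\sigma^2$, which is positive. If $\rho$ had density $\varphi_\sigma$, the variable in parentheses would be normal with mean $-2y$ and variance $2y$. Its positive part would then have mean at least $ce^{-y}/\sqrt y$, to which the region $\rho<1$ contributes only $O(\sigma^2e^{-\sigma^2/2})$. Since $f\ge c\varphi_\sigma$ on $[1,\infty)$, the gain is at least
$$c\,\frac{\sigma^2}n\,\frac{e^{r^2/\sigma^2}}{\sqrt r}.$$
The last factor is increasing for $r\ge\sigma$ and tends to infinity in the stated range. So the gain exceeds the loss. ∎

## 6 Conclusion

For a widely dispersed hyperbolic Gaussian, the regular polygon is the optimal quantizer essentially as long as it is locally stable, that is, up to $n_*\sim3.89\ldots\sqrt\sigma\,e^{\sigma^2/4}$. The optimal centers remain near one circle until $\log n$ reaches $(6-4\sqrt2)\sigma^2$. On covariance matrices, the additional flat direction makes the polygon fail much earlier.

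Our proofs give no explicit values for $\sigma_0$ and $N$. They do not cover small dispersions, such as the one simulated in [11], or small $n$ on $\mathcal P_2$. We also leave open whether, for even $n$ just above $n_*$, the optimal centers form an exact zigzag made of two concentric regular polygons.

## Appendix

**Lemma 1.** *In the setting of Section 3.2, inequality (12) holds.*

*Proof.* Write $D(\theta)=D(\rho,r,\theta)$, $y=\psi-D(\theta)^2$ and $k=-\delta Q_s(\rho,r,\theta)$. By convexity, $\psi-Q(\rho,r+\delta,\theta)\le y+k$. Since $y>0$ exactly for $\theta<\alpha$,
$$\pi R_\rho\le\int_0^\pi\big[(y+k)^+-y^+-k\mathbf 1_{\{y>0\}}\big]d\theta\le\int_0^\pi|k|\,\mathbf 1_{\{|y|\le|k|\}}\,d\theta. \tag{22}$$
By (2), $|k|\le2|\delta|D(\theta)\le2|\delta|(\rho+r)$. In particular, $|y|\le|k|$ implies $|D(\theta)-D(\alpha)|\le2|\delta|$.

If $|D(\theta)-D(\alpha)|\le\beta$, then $|\cosh D(\theta)-\cosh D(\alpha)|\le(e^\beta-1)\cosh D(\alpha)$. By (1), this means
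$$|\cos\theta-\cos\alpha|\le(e^\beta-1)(\coth\rho\coth r-\cos\alpha).$$
The left side is at least $c|\theta^2-\alpha^2|$, because $\alpha\le\pi/2$. On the right, $\coth\rho=1+1/q$ and $\coth r=1+O(\alpha^2)$. With $\phi(x)=\min(x/\alpha,\sqrt x)$, we deduce
$$\big|\{\theta\in[0,\pi]:|D(\theta)-D(\alpha)|\le\beta\}\big|\le C\phi\big((e^\beta-1)(\alpha^2+1/q)\big). \tag{23}$$
Taking $\beta=2|\delta|$ and using the subadditivity of $\phi$ gives (12). ∎

**Lemma 2.** *For $B=B_\infty$, the unique maximizer of $\Gamma$ is $u_0=\log(2v/\pi)$. Moreover $\Gamma(u_0)=1$ and $\Gamma''(u_0)=-(1-v^{-2})/2$.*

*Proof.* With $w=\pi e^u/2$ we have $B=\log(1+w^2t^2)-u$ and
$$\int_0^mB_u\,dt=m-\frac2w\arctan(wm).$$
For $m=1$ this vanishes exactly at $w=v$, which gives $u_0$. Direct integration gives $\Gamma(u_0)=2-2\arctan(v)/v=1$.

If $(1+v^2)e^{u-u_0}\le1$, then $\Gamma(u)=0$. Otherwise define $y>0$ by $1+y^2=(1+v^2)e^{u-u_0}$. The integrand of $\Gamma$ is positive exactly for $wt<y$, so $\Gamma'(u)=(2\arctan y-y)/w$. This is positive for $u<u_0$ and negative for $u>u_0$. Since $dy/du=(1+y^2)/2y$, we get $\Gamma''(u_0)=(1-v^2)/2v^2$. ∎

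**Lemma 3.** *Let $n\ge2$ be fixed and $B=B_n$. Then $\Gamma''(u_0)<0$. Among nonempty sets of at most $n$ points $(s_i,\theta_i)$, the integral $\int_0^{2\pi}\min_ib(s_i,\theta-\theta_i)\,d\theta$ is minimized exactly by the regular $n$-gons of radius $\log n+u_0$ centered at $o$. The minimum is negative.*

*Proof.* For $\theta\in(0,\pi)$, define $\omega(s,\theta)\in(0,\pi)$ by $\tan(\omega/2)=e^s\tan(\theta/2)$. Direct computation gives
$$e^b=\frac{\sin\theta}{\sin\omega},\qquad b_s=-\cos\omega,\qquad b_\theta=\sinh s\sin\omega=\frac{\cos\theta-\cos\omega}{\sin\theta},$$
$$\omega_s=\sin\omega,\qquad\omega_\theta=\cosh s+\sinh s\cos\omega.$$
Let $\Psi(m)=\min_{s\ge0}\int_0^mb(s,\theta)\,d\theta$, so that $\Psi(0)=\Psi(\pi)=0$. For $0<m<\pi$ the minimum is negative, and it is attained at the unique $s=s(m)>0$ with $\int_0^m\cos\omega\,d\theta=0$. In particular, $s(\alpha)=\log n+u_0$.

Put $w=\omega(s(m),m)$, which exceeds $\pi/2$, and $I=\int_0^m\sin^2\omega\,d\theta$. Implicit differentiation gives $s'(m)=\cos w/I<0$. Taking $\omega$ as the variable of integration, the equation for $s(m)$ becomes
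$$\int_0^w\frac{\cos\omega}{1+\tanh s\,\cos\omega}\,d\omega=0.$$
This integral decreases in $\tanh s$ and in $w>\pi/2$. Hence $w$ increases strictly with $m$. When $\tanh s$ is replaced by $1$, the integral equals $w-\tan(w/2)$, so $w>v$.

We next show that $\Psi''>0$ on $(0,\pi/2]$. We have
$$\Psi'(m)=b(s(m),m)=\log\frac{\sin m}{\sin w},\qquad\Psi''(m)=\sinh s\sin w-\frac{\cos^2w}I.$$
Differentiating the identity $\omega(s,m)=m\cosh s+\sinh s\int_0^m\cos\omega\,d\theta$ in $s$ at $s(m)$ gives $I=m-\sin w/\sinh s$. Therefore
$$I\,\Psi''(m)=m\sinh s\sin w-1=\frac m{\sin m}\Big(\cos m-\frac{\sin m}m-\cos w\Big).$$
For $m\le\pi/2$ this is positive, because
$$\frac{\sin m}m-\cos m=\int_0^1mt\sin(mt)\,dt\le\frac2\pi<\frac23<\frac{v^2-1}{v^2+1}=-\cos v<-\cos w.$$
At $m=\alpha$ we obtain $\alpha\Gamma''(u_0)=\cos^2w/b_\theta-I=-I\Psi''(\alpha)/b_\theta<0$.

Now minimize $\sum_{i=1}^n\Psi(m_i)$ subject to $m_i\ge0$ and $\sum_im_i=\pi$. The function $\Psi$ is continuous on $[0,\pi]$: at $0$ because $b\ge\log\sin\theta$, and at $\pi$ because $s(m)$ stays bounded. The minimum is negative and $\Psi'(0^+)=-\infty$, so at a minimizer all $m_i$ are positive and all $\Psi'(m_i)$ are equal. If $m_1>\pi/2$, then $m_2\le\pi-m_1<\pi/2$. Convexity on $(0,\pi/2]$ and the monotonicity of $w$ then give
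$$\Psi'(m_2)\le\Psi'(\pi-m_1)<\Psi'(m_1),$$
a contradiction. Thus all $m_i\le\pi/2$, and strict convexity forces $m_i=\alpha$ for every $i$.

Finally, given at most $n$ points, partition the circle into sets $E_i$ on which the $i$-th function is smallest. Let $2m_i$ be the length of $E_i$, with $m_i=0$ for missing points. Since $b$ is nondecreasing in $|\theta|\leq\pi$,
$$\sum_i\int_{E_i}b(s_i,\theta-\theta_i)\,d\theta\ge2\sum_i\Psi(m_i)\ge2n\Psi(\alpha).$$
Equality holds exactly when every $m_i=\alpha$, every $s_i=s(\alpha)$, and every $E_i$ is, up to a null set, the arc of length $2\alpha$ centered at $\theta_i$. These conditions describe the regular $n$-gon. ∎
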